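# FINITE MULTIPLICITY COSTS AT MOST ONE SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact formulae for ridge and ridgeless regression with Gaussian features are obtained by sending the sample size and the multiplicities of the covariance eigenvalues to infinity together. We ask on which side of the truth these formulae lie when the multiplicities are finite, and by how many samples they are wrong. For the optimally regularized risk, we prove that the limiting formula is always optimistic, and never by more than one sample: the true risk with $n$ samples lies between the values of the formula at $n$ and at $n-1$. We also prove that, for every penalty, the mean of the estimator shrinks each eigenspace by an effective ridge lying between the limiting ones for $n+1$ and $n-1$ samples. These inequalities hold for every covariance matrix, dimension and sample size. They contain no error terms, and the shifts are optimal. As a by-product, we locate the expected error of the randomized SVD to within one sketch vector. Finally, we show that the information in the labels is superadditive in the multiplicity, although the optimal risk need not be monotone in it.

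## 1 INTRODUCTION

The risk of ridge and ridgeless regression is well understood in the proportional limit (Dobriban & Wager, 2018; Wu & Xu, 2020; Hastie et al., 2022). Anonymous (n.d.), cited below as SM, takes this limit by fixing the distinct eigenvalues of the covariance and letting their multiplicities grow with the sample size. SM derives the limiting risk from a variational formula for a log-determinant and exhibits sample-wise multiple descent. It also shows that optimal regularization removes the descents when the signal is spread evenly over the dimensions. Patil & Du (2023) proved monotonicity of the limiting tuned risk for general signals. Stark et al. (2026) characterized when ridge is asymptotically the best spectral filter.

Any finite problem is the first term of such a sequence, since we can multiply its sample size and all its multiplicities by $k$. Applying a limiting formula to the problem amounts to replacing $k=1$ by $k=\infty$. Does this replacement make learning look easier or harder, and what is the difference worth in samples?

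Non-asymptotic deterministic equivalents bound the size of the difference (Knowles & Yin, 2017; Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024). Dereziński et al. (2020a) and Dereziński & Rebrova (2024) bound it for expected projections. These results cover many non-Gaussian designs, but they carry error terms and do not determine the sign. The limiting mean becomes exact if independent sampling is replaced by a determinantal design (Dereziński et al., 2020b). The equation for the limiting optimal risk appears as the "lower continuous" approximation to Gaussian process learning curves in Sollich & Halees (2002).

Two earlier inequalities are closest to ours. Mourtada (2020) proved a distribution-free Marchenko–Pastur lower bound for the isotropic problem, with $n+1$ in place of $n$. Halko et al. (2011) proved a noiseless upper bound for arbitrary spectra by splitting the spectrum into a head and a tail. For Gaussian data, our lower bound covers every spectrum with no shift in $n$. Our upper bound implies that of Halko et al. and is also exact in the proportional limit.

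### 1.1 Problem Setup

**Data Distribution** Let $\Sigma\in\mathbb R^{d\times d}$ have eigenvalues $\lambda_1>\dots>\lambda_m>0$, with multiplicities $d_i\ge1$ and spectral projections $\Pi_i$. The rows of $X\in\mathbb R^{n\times d}$ are independent $\mathcal N(0,\Sigma)$ vectors. The labels are $\mathbf y=X\theta^*+\boldsymbol\epsilon$, with independent noise $\boldsymbol\epsilon\sim\mathcal N(0,\sigma^2I_n)$. The vector $\theta^*$ is deterministic, and $\eta_i=\|\Pi_i\theta^*\|_2$. The risk of an estimator $\hat\theta$ is $\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$.

**Estimators** For $\lambda>0$ the ridge estimator is $\hat\theta_\lambda=(X^\top X+n\lambda I)^{-1}X^\top\mathbf y$. The ridgeless estimator is $\hat\theta_0=X^+\mathbf y$. We write $R_\lambda$ for their risks.

**Definition 1** (Optimally regularized risk). $R_n^{\rm opt}$ is the infimum over $\alpha\in(0,\infty)^m$ of the risk of
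$$\arg\min_\theta\ \|X\theta-\mathbf y\|_2^2+\sum_i\alpha_i\|\Pi_i\theta\|_2^2 .$$

When $\eta_i^2\propto d_i$, as in Theorem 4 of SM, equal penalties are optimal and $R_n^{\rm opt}=\inf_\lambda R_\lambda$ (Appendix E).

**Asymptotic Regime** The *$k$-fold problem* has $kn$ samples and multiplicities $kd_i$, with $\lambda_i,\eta_i,\sigma,\lambda$ unchanged. We mark its quantities with a superscript $(k)$. Letting $k\to\infty$ gives the regime of SM with $z_i=d_i/n$.

### 1.2 Our Contributions

1. We bound the expected resolvent on both sides, in the Loewner order, by its limits for $n-1$ and $n+1$ samples. We also show that the effective ridge is nondecreasing in the eigenvalue (Theorem 1).
2. We prove that the limiting optimal risk is optimistic by at most one sample, and that both ends of this range are sharp (Theorem 2). This gives a two-sided bound for the randomized SVD (Corollary 2).
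3. We prove a one-sample bound for the variational formula of SM, and show that the expected log-determinant is superadditive in the multiplicity (Theorem 3).
4. We show that the optimal risk can increase with the multiplicity. We also show that the limit can be pessimistic when a single penalty is tuned for an unevenly spread signal (Theorem 4).

## 2 PRELIMINARIES

**Notation** We write $\preccurlyeq$ for the Loewner order and $\chi_p$ for the length of a standard Gaussian vector in $\mathbb R^p$. We use the following standard fact about a $p\times q$ standard Gaussian matrix $Y$:
$$\mathbb E\operatorname{tr}(Y^\top Y)^{-1}=\frac q{p-q-1}\quad(p\ge q+1),\tag{1}$$
where the value is $+\infty$ for $p=q+1$.

**Limiting Formulae at a Real Sample Size** We keep $\Sigma$, $\theta^*$, $\sigma$ and the total penalty $n\lambda$ fixed, and let a real number $s\ge0$ play the role of the sample size.

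The *effective ridge* $\kappa(s)$ is the positive solution of
$$\frac{n\lambda}{\kappa}+\sum_i\frac{d_i\lambda_i}{\lambda_i+\kappa}=s.\tag{2}$$
We set $\kappa(0)=\infty$, and $\kappa(s)=0$ if $\lambda=0$ and $s\ge d$. This function is nonincreasing in $s$ and continuous as $\lambda\downarrow0$. In the notation of SM, $\kappa(n)=\lambda+\boldsymbol\lambda^\top\rho^*$.

For $\sigma,\eta_i>0$, let $\bar R(s)$ be the positive solution of
$$R=\sum_i\left(\frac1{\lambda_i\eta_i^2}+\frac{s}{d_i(\sigma^2+R)}\right)^{-1}.\tag{3}$$

For $\lambda>0$, set $\bar L(0)=0$ and
$$\bar L(s)=\min_{\kappa>0}\left[\sum_id_i\log\Big(1+\frac{\lambda_i}\kappa\Big)+\frac{n\lambda}\kappa-s+s\log\frac{s\kappa}{n\lambda}\right].\tag{4}$$
The minimum is attained at $\kappa(s)$. The value of the variational problem in Theorem 1 of SM is $\bar L(n)/n+\log\lambda$.

## 3 MAIN RESULTS

### 3.1 The Effective Ridge Is Correct to Within One Sample

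In the limit, every eigenspace is shrunk with the same effective ridge $\kappa(n)$. At finite multiplicity, each eigenspace has its own.

**Theorem 1.** *Let $\lambda\ge0$ and $n\ge1$.*

1. *There are numbers $\kappa_i$, independent of $\theta^*$, such that*
$$\mathbb E\hat\theta_\lambda=\sum_i\frac{\lambda_i}{\lambda_i+\kappa_i}\Pi_i\theta^*,\qquad \kappa(n+1)\le\kappa_m\le\dots\le\kappa_1\le\kappa(n-1).\tag{5}$$
*In particular,*
$$\Sigma\big(\Sigma+\kappa(n-1)I\big)^{-1}\preccurlyeq\mathbb E\big[(X^\top X+n\lambda I)^+X^\top X\big]\preccurlyeq\Sigma\big(\Sigma+\kappa(n+1)I\big)^{-1}.$$
2. *If $\lambda>0$ or $n\le d-2$, then*
$$\frac1{\kappa(n)}\le\mathbb E\operatorname{tr}(XX^\top+n\lambda I)^{-1}\le\frac1{\kappa(n+1)}.$$
3. *For each $n\ge2$ and $\delta\in[0,1)$, Equation (5) fails for some $(\Sigma,\lambda)$ if $n-1$ is replaced by $n-\delta$. The same holds if $n+1$ is replaced by $n+\delta$.*

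For $n\le d-2$, the theorem bounds on both sides every term of the ridgeless estimation error
$$\mathbb E\|\hat\theta_0-\theta^*\|_2^2=\sum_i\frac{\kappa_i\eta_i^2}{\lambda_i+\kappa_i}+\sigma^2\,\mathbb E\operatorname{tr}(XX^\top)^{-1}.$$

The proof uses no concentration inequality. It conditions on all but two features, or all but two samples, and averages over rotations of the remaining plane. In a real plane this average can be computed exactly, and the remaining randomness is handled by Jensen's inequality.

### 3.2 The Limiting Optimal Risk Is Optimistic by at Most One Sample

**Theorem 2.** *Let $\sigma>0$ and $\eta_i>0$ for all $i$. For every $n\ge1$,*
$$\bar R(n)\le R_n^{\rm opt}\le\bar R(n-1).\tag{6}$$
*For each $n\ge2$ and $\delta\in(0,1)$, each inequality fails for some problem if its bound is replaced by $\bar R(n-\delta)$.*

**Corollary 1.** *For every $k\ge1$,*
$$\bar R(n)\le R_n^{{\rm opt},(k)}\le\bar R(n-1/k).$$
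*Thus $\bar R(n)$ is both the limit and the infimum of the optimal risk over all multiplicities. Moreover, the error of the formula summed over the whole learning curve is at most the risk of the zero estimator:*
$$\sum_{n\ge1}\big|R_n^{\rm opt}-\bar R(n)\big|\le\|\theta^*\|_\Sigma^2 .$$

*Proof.* Equation (3) gives $\bar R^{(k)}(s)=\bar R(s/k)$, so the first claim is (6) for the $k$-fold problem. For the second, bound each term by $\bar R(n-1)-\bar R(n)$ and use $\bar R(0)=\|\theta^*\|_\Sigma^2$. □

The next corollary treats the noiseless case. When $\eta_i^2=d_i/d$, the expectation below is $d$ times the ridgeless bias of SM.

**Corollary 2** (Ridgeless bias and randomized SVD). *Let $\lambda=0$ and $n\ge2$. Let $\ell_1\ge\dots\ge\ell_d$ list the eigenvalues of $\Sigma$ with repetition. Then*
$$n\kappa(n)\le\mathbb E\operatorname{tr}\big[\Sigma(I-X^+X)\big]\le(n-1)\kappa(n-1)\le\min_{0\le r\le n-2}\frac{n-1}{n-1-r}\sum_{j>r}\ell_j .$$

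*Proof.* Appendix D shows that, for $\lambda>0$,
$$n\kappa(n)\le n\lambda+n\lambda\,\mathbb E\operatorname{tr}\big[\Sigma(X^\top X+n\lambda I)^{-1}\big]\le(n-1)\kappa(n-1).\tag{7}$$
Let $\lambda\downarrow0$ and use bounded convergence. For the last inequality, if $\kappa(n-1)>0$, then (2) gives $n-1\le r+\sum_{j>r}\ell_j/\kappa(n-1)$. □

To apply this to the randomized SVD, let $F$ be a real matrix and let $\Omega$ be standard Gaussian with $n$ columns. Let $P$ project onto the range of $F\Omega$. The columns of $F\Omega$ are independent $\mathcal N(0,FF^\top)$ vectors. Hence the expectation in Corollary 2 equals $\mathbb E\|(I-P)F\|_F^2$, with $\Sigma$ the restriction of $FF^\top$ to its range. The rightmost expression is the bound established in the proof of Theorem 10.5 of Halko et al. (2011).

### 3.3 Multiplicity Adds Information but Can Raise the Risk

For $\lambda>0$, let
$$L=\mathbb E\log\det\big(I+XX^\top/(n\lambda)\big).$$
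This is twice the mutual information between the coefficients and the labels, given $X$, under the Gaussian prior for which $\hat\theta_\lambda$ is the posterior mean.

**Theorem 3.** *Let $\lambda>0$.*

1. *$\bar L(n-1)\le L\le\bar L(n)$.*
2. *$L^{(k+l)}\ge L^{(k)}+L^{(l)}$ for all $k,l\ge1$.*

In particular, doubling the multiplicity never lowers the information per sample. Item 2 is a finite-size inequality of the kind that Guerra & Toninelli (2002) proved for spin glasses, although our proof is different. The risk does not behave in the same way.

**Theorem 4.**

1. *Let $n=d=1$ and $\lambda_1=\eta_1=1$. As $\sigma\downarrow0$,*
$$\frac{R_1^{{\rm opt},(k)}}\sigma\to\frac\pi2\cdot\frac{\mathbb E\chi_k}{\sqrt k},\qquad\frac{\bar R(1)}\sigma\to1.$$
*The first limit is strictly increasing in $k$. So for every $k_0$ and all small enough $\sigma$, the optimal risk strictly increases over $k=1,\dots,k_0$, and it later falls below its value at $k=1$.*
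2. *Let $n=1$, $\sigma=1$, $\Sigma=\operatorname{diag}(2,1)$ and $\theta^*=(0,\sqrt\varepsilon)^\top$. For all small enough $\varepsilon>0$,*
$$\inf_{\lambda>0}R_\lambda^{(1)}<\liminf_{k\to\infty}\,\inf_{\lambda>0}R_\lambda^{(k)}.$$

The first example also shows that the lower bound in (6) depends on the data being real Gaussian. For one complex Gaussian feature $z$, the Bayes risk is $\sigma^2\mathbb E(|z|^2+\sigma^2)^{-1}=O(\sigma^2\log(1/\sigma))$. For one Rademacher feature it is $\sigma^2/(1+\sigma^2)$. Both are eventually smaller than $\bar R(1)\sim\sigma$.

## 4 CONCLUSION

For real Gaussian data, the infinite-multiplicity limit describes the mean of the ridge estimator, the optimally regularized risk and the expected log-determinant to within one sample. For the last two, the limit always favors the learner. Our inequalities do not cover the prediction variance at an arbitrary penalty, and Theorem 4 shows that the sign of the error can reverse away from optimal regularization. We also do not know whether $L^{(k)}/k$ is monotone in $k$.

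## REFERENCES

Anonymous. Spectral multiplicity entails sample-wise multiple descent. Manuscript under double-blind review, n.d.

P. Biane. Processes with free increments. *Mathematische Zeitschrift*, 1998.

C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.

M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. *NeurIPS*, 2020a.

M. Dereziński, F. Liang, and M. W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*, 2020b.

M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM Journal on Mathematics of Data Science*, 2024.

E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics*, 2018.

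F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. *Communications in Mathematical Physics*, 2002.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.

A. Knowles and J. Yin. Anisotropic local laws for random matrices. *Probability Theory and Related Fields*, 2017.

T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv preprint, 2024.

J. Mourtada. *Contributions à l'apprentissage statistique : estimation de densité, agrégation d'experts et forêts aléatoires*. PhD thesis, Institut Polytechnique de Paris, 2020.

P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496, 2023.

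P. Sollich and A. Halees. Learning curves for Gaussian process regression: Approximations and bounds. *Neural Computation*, 2002.

T. Stark, G. Köstenberger, and N. Dörnemann. Beyond weak convergence of signed spectral measures: Eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836, 2026.

D. Voiculescu, K. Dykema, and A. Nica. *Free Random Variables*. American Mathematical Society, 1992.

D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

## A WHITENING AND MORE NOTATION

Let $A=\operatorname{diag}(a_1,\dots,a_d)$ be positive definite. Let $Z\in\mathbb R^{n\times d}$ be standard Gaussian, with columns $\zeta_j$. Define
$$C=(A+Z^\top Z)^{-1},\qquad K=I_n+\sum_j\frac{\zeta_j\zeta_j^\top}{a_j},\qquad G=K^{-1}=I_n-ZCZ^\top .$$
For a set $J$ of columns, let $K_{-J}$ be $K$ without the terms $j\in J$. The Schur complement and Woodbury formulae give
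$$C_{JJ}=\big(A_{JJ}+Z_J^\top K_{-J}^{-1}Z_J\big)^{-1}.\tag{8}$$

Flipping the signs of columns shows that $\mathbb EC$ is diagonal. Define positive numbers $c_j,\tau_j,u,\tau_\infty$ by
$$c_j=\mathbb EC_{jj}=\frac1{a_j+\tau_j},\qquad u=\sum_jc_j,\qquad\tau_\infty=\mathbb E\operatorname{tr}G.$$
Since $Z^\top ZC=I-AC$, we have $\mathbb E(Z^\top ZC)_{jj}=1-a_jc_j=\tau_jc_j$. Taking the trace of $G$ gives
$$n=\tau_\infty+\sum_j\tau_jc_j.\tag{9}$$

The deterministic counterparts are
$$h(\tau)=\tau+\sum_j\frac\tau{a_j+\tau},\qquad\tau(s)=h^{-1}(s),\qquad\bar u(s)=\sum_j\frac1{a_j+\tau(s)}.$$
The function $h$ is an increasing bijection of $[0,\infty)$, and $\tau(s)(1+\bar u(s))=s$.

## B LEMMAS ON PLANAR ROTATIONS

In this section $\phi$ is uniform on $[0,2\pi)$, and $O$ is the rotation of $\mathbb R^2$ by $\phi$. The first lemma is classical.

**Lemma 1.** *For $p,q>0$,*
$$\mathbb E\log(p^2\cos^2\phi+q^2\sin^2\phi)=2\log\frac{p+q}2,\qquad\mathbb E\frac1{p^2\cos^2\phi+q^2\sin^2\phi}=\frac1{pq}.$$

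*Proof.* The argument of the logarithm is $\big|\frac{p+q}2+\frac{p-q}2e^{2\mathbf i\phi}\big|^2$. The first identity is therefore the mean value property of a harmonic function. Applying $\partial/\partial(p^2)+\partial/\partial(q^2)$ to it gives the second. □

Two real symmetric $2\times2$ matrices in uniformly random relative position are exactly free. This is the familiar model for two free projections of trace $1/2$ (Voiculescu et al., 1992). The next lemma is the corresponding case of subordination (Biane, 1998), which we verify directly.

**Lemma 2.** *Let $a_1,a_2>0$, and let $Q\succcurlyeq0$ be a fixed $2\times2$ matrix. There is $\omega\ge0$ such that the diagonal entries of $\mathbb E\big(\operatorname{diag}(a_1,a_2)+OQO^\top\big)^{-1}$ are $1/(a_1+\omega)$ and $1/(a_2+\omega)$.*

*Proof.* We may take $Q=\operatorname{diag}(q_1,q_2)$. Put $p_i=\sqrt{a_1+q_i}$ and $r_i=\sqrt{a_2+q_i}$. Then
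$$\det\big(\operatorname{diag}(a_1,a_2)+OQO^\top\big)=p_1^2r_2^2\cos^2\phi+p_2^2r_1^2\sin^2\phi .$$
By Lemma 1, the expected logarithm of this determinant is $2\log\frac{p_1r_2+p_2r_1}2$. Differentiating in $a_1$ and in $a_2$ gives the two diagonal entries:
$$f_1=\frac{p_1r_1+p_2r_2}{p_1p_2(p_1r_2+p_2r_1)},\qquad f_2=\frac{p_1r_1+p_2r_2}{r_1r_2(p_1r_2+p_2r_1)}.$$
Therefore
$$\frac1{f_2}-\frac1{f_1}=\frac{p_1r_1(r_2^2-p_2^2)+p_2r_2(r_1^2-p_1^2)}{p_1r_1+p_2r_2}=a_2-a_1 .$$
Set $\omega=1/f_1-a_1$. It is nonnegative because $f_1\le1/a_1$. □

**Lemma 3.** *Let $n\ge2$, $\xi\sim\chi_n^2$ and $t_1,t_2>0$. Put $D=\sqrt{(t_1+\xi)(t_2+\xi)}$ and $y=\mathbb E[\xi/D]$. Then*
$$\mathbb ED\ge y+\frac{n-1}y .$$

*Proof.* Let $w(\xi)=\xi/D\in(0,1)$. By the AM–GM inequality,
$$\frac{\xi w'}w=1-\frac12\Big(\frac\xi{t_1+\xi}+\frac\xi{t_2+\xi}\Big)\in[0,\,1-w].$$
Integration by parts against the $\chi_n^2$ density, together with $\mathbb Ew^2\ge y^2$, gives
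$$v:=\mathbb E[(\xi-n)w]=2\,\mathbb E[\xi w']\in[0,\,2y(1-y)].$$

We also have $(n-2)\mathbb E[w/\xi]\le y$. This is trivial for $n=2$. For $n\ge3$ it holds because $w$ is increasing, $1/\xi$ is decreasing, and $\mathbb E[1/\xi]=1/(n-2)$. Hence
$$\mathbb E\frac{(\xi-n+2)^2w}\xi=ny+v-2(n-2)y+(n-2)^2\,\mathbb E\frac w\xi\le2y+v\le4y.$$

Since $v=\mathbb E[(\xi-n+2)(w-y)]$, the Cauchy–Schwarz inequality yields
$$v^2\le4y\,\mathbb E\frac{\xi(w-y)^2}w=4y\big(v-ny+y^2\,\mathbb ED\big).$$
Rearranging, and using $1-v/(2y)\ge y$, we get
$$y\,\mathbb ED\ge n-1+\Big(1-\frac v{2y}\Big)^2\ge n-1+y^2.\qquad\square$$

## C LEMMAS ON THE EXPECTED RESOLVENT

**Lemma 4.** *If $a_i\le a_j$, then $\tau_i\le\tau_j$. Moreover, $\tau_j\le\tau_\infty$ for every $j$.*

*Proof.* Apply (8) with $J=\{i,j\}$, and put $Q=Z_J^\top K_{-J}^{-1}Z_J$. The matrix $Z_J$ is independent of $K_{-J}$, and its law is invariant under right multiplication by rotations. So $Q$ has the same law as $OQO^\top$ for an independent $O$. By Lemma 2, there is a random variable $\omega\ge0$ with
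$$c_i=\mathbb E\frac1{a_i+\omega},\qquad c_j=\mathbb E\frac1{a_j+\omega}.$$
The function $f(x)=x/(1+(a_j-a_i)x)$ is concave on $(0,\infty)$ and maps $1/(a_i+t)$ to $1/(a_j+t)$. Jensen's inequality gives $c_j\le f(c_i)=1/(a_j+\tau_i)$. This means $\tau_j\ge\tau_i$.

For the second claim, append an independent Gaussian column $\zeta$ with parameter $a$, and let $a\to\infty$. By (8) and bounded convergence, the first $d$ values $\tau_j$ of the enlarged problem converge to the original ones. With $q=\zeta^\top G\zeta$, the new value is
$$\tau_{d+1}=\frac{\mathbb E[q/(1+q/a)]}{\mathbb E[1/(1+q/a)]}\longrightarrow\mathbb Eq=\tau_\infty .$$
Apply the first claim to the enlarged problem and pass to the limit. □

**Lemma 5.** *For every $j$, we have $\tau_j\ge(n-1)/(1+u)$.*

*Proof.* We may assume $n\ge2$. Add an independent Gaussian row $z_0$, indexed by $0$, and denote the enlarged matrices by $\hat Z$ and $\hat K$. The matrix determinant lemma gives $\det\hat K/\det K=1+z_0^\top Cz_0$, which has mean $1+u$.

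Apply to rows $1,\dots,n$ an orthogonal map, depending only on column $j$, that turns this column of $\hat Z$ into
$$(g,\sqrt\xi,0,\dots,0)^\top,\qquad g\sim\mathcal N(0,1),\quad\xi\sim\chi_n^2.$$
This does not change $C$, $\det K$ or $\det\hat K$. The variables $g$ and $\xi$ are independent. The other columns remain standard Gaussian and independent of $(g,\xi)$.

Let $T$ be the $2\times2$ Schur complement of $a_j\hat K_{-j}$ on the indices $\{0,1\}$, obtained by eliminating $2,\dots,n$. It is positive definite and independent of $(g,\xi)$. Its law is invariant under conjugation by rotations. With $b=(g,\sqrt\xi)^\top$, Schur's determinant formula and (8) give
$$a_j\frac{\det\hat K}{\det K}=\frac{\det(T+bb^\top)}{T_{11}+\xi},\qquad1-a_jC_{jj}=\frac\xi{T_{11}+\xi}.$$

Put $D=\sqrt{\det(T+\xi I)}$. Averaging over $g$,
$$\mathbb E_g\det(T+bb^\top)=\det T+T_{11}+\xi T_{00}=D^2-\xi+(1-\xi)(T_{11}+\xi).$$
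By Lemma 1, the average of $1/(T_{11}+\xi)$ over rotations of $T$ is $1/D$. Write $y(T)=\mathbb E_\xi[\xi/D]$. We obtain
$$a_j(1+u)=\mathbb E_T\big[\mathbb E_\xi D-y(T)-(n-1)\big],\qquad\tau_jc_j=\mathbb E_T\,y(T).$$
Lemma 3 and then Jensen's inequality give
$$a_j(1+u)\ge(n-1)\,\mathbb E_T\Big[\frac1{y(T)}-1\Big]\ge(n-1)\Big(\frac1{\tau_jc_j}-1\Big)=\frac{(n-1)a_j}{\tau_j}.\qquad\square$$

**Lemma 6.** *We have $\tau(n)\le\tau_\infty\le\tau(n+1)$.*

*Proof.* By Lemma 4,
$$\tau_jc_j=\frac{\tau_j}{a_j+\tau_j}\le\frac{\tau_\infty}{a_j+\tau_\infty}.\tag{10}$$
Together with (9), this gives $n\le h(\tau_\infty)$.

For the other bound, note that $GZ=ZCA$. Hence $\mathbb E\operatorname{tr}(Z^\top GZ)=\sum_ja_j\tau_jc_j$. By Gaussian integration by parts, this is also the expected divergence of the map $Z\mapsto GZ$. The differential of this map is
$$\dot Z\mapsto G\dot Z-G\dot Z\,(A^{-1}Z^\top GZ)-(GZA^{-1})\,\dot Z^\top(GZ).$$
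Since $ZA^{-1}Z^\top=G^{-1}-I$, the trace of the differential is
$$d\operatorname{tr}G-(n-\operatorname{tr}G)\operatorname{tr}G-\operatorname{tr}(G-G^2).$$
It follows that
$$\sum_ja_j\tau_jc_j=(d-n-1)\tau_\infty+\mathbb E\big[(\operatorname{tr}G)^2+\operatorname{tr}G^2\big]\ge(d-n-1+\tau_\infty)\tau_\infty .$$
By (10), the left side is at most $\tau_\infty\big(d-\sum_j\tau_\infty/(a_j+\tau_\infty)\big)$. Dividing by $\tau_\infty$ gives $h(\tau_\infty)\le n+1$. □

**Lemma 7.** *We have $\tau(n-1)\le\tau_j\le\tau(n+1)$ for every $j$, and*
$$\bar u(n)\le u\le\bar u(n-1).$$

*Proof.* The upper bound on $\tau_j$ follows from Lemmas 4 and 6.

Put $\tau'=(n-1)/(1+u)$. Lemma 5 gives $u\le\sum_j(a_j+\tau')^{-1}$, so $h(\tau')\ge\tau'(1+u)=n-1$. Thus $\tau_j\ge\tau'\ge\tau(n-1)$. Summing $c_j=1/(a_j+\tau_j)$ over $j$ gives $u\le\bar u(n-1)$.

For the lower bound on $u$, let $\tau''=\sum_jc_j\tau_j/u$ be the mean of the $\tau_j$ with weights $c_j$. By Lemma 4, $\tau_j$ is nondecreasing in $a_j$, whereas $1/(a_j+\tau'')$ is decreasing. Chebyshev's weighted sum inequality gives
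$$\sum_j\frac1{a_j+\tau''}-u=\sum_jc_j\,\frac{\tau_j-\tau''}{a_j+\tau''}\le0 .$$
Lemma 4 also gives $\tau''\le\tau_\infty$. Using (9),
$$h(\tau'')\le\tau''(1+u)\le\tau_\infty+\tau''u=n.$$
Hence $\tau''\le\tau(n)$, and $u\ge\sum_j(a_j+\tau'')^{-1}\ge\bar u(n)$. □

## D PROOF OF THEOREM 1

### D.1 Proof of Items 1 and 2

Work in an eigenbasis of $\Sigma$, so that $X=Z\Sigma^{1/2}$. For $\lambda>0$, take $A=n\lambda\Sigma^{-1}$. Then
$$n\lambda(X^\top X+n\lambda I)^{-1}=A^{1/2}CA^{1/2},\qquad n\lambda(XX^\top+n\lambda I)^{-1}=G,\qquad\kappa(s)=\frac{n\lambda}{\tau(s)}.$$
By Lemma 4, $\tau_j$ is constant on each eigenspace. Put $\kappa_i=n\lambda/\tau_j$ for a coordinate $j$ in the $i$-th eigenspace. Then $\mathbb E[(X^\top X+n\lambda I)^{-1}X^\top X]$ is diagonal, with entries
$$1-a_jc_j=\frac{\lambda_i}{\lambda_i+\kappa_i}.$$
Item 1 follows from Lemmas 4 and 7, and Item 2 follows from Lemma 6.

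The middle term of (7) is $n\lambda(1+u)$, and $n\lambda(1+\bar u(s))=s\kappa(s)$ for $s>0$. So Lemma 7 also proves (7).

For $\lambda=0$, let $\lambda\downarrow0$, using bounded convergence in Item 1 and monotone convergence in Item 2. The diagonal entries of $\mathbb E[X^+X]$ lie in $(0,1]$, so the $\kappa_i$ have finite limits.

### D.2 Proof of Item 3

First take $\Sigma=I_{n-1}$ and let $\lambda\downarrow0$. By (1), $u\to\infty$, so $\tau_1\to0$. On the other hand, $h(\tau)\le\tau+n-1$ gives $\tau(n-\delta)\ge1-\delta$. Hence $\kappa_1>\kappa(n-\delta)$ for small $\lambda>0$.

Next take $\lambda=0$ and $\Sigma=\operatorname{diag}(I_{n+1},\varepsilon)$. Write $X=(Y,\sqrt\varepsilon\,\zeta)$ and $q=\zeta^\top(YY^\top)^{-1}\zeta$. The last diagonal entry of $X^+X$ is $\varepsilon q/(1+\varepsilon q)$. By (1), as $\varepsilon\downarrow0$,
$$\frac1{\varepsilon+\kappa_2}=\mathbb E\frac q{1+\varepsilon q}\longrightarrow\mathbb Eq=\infty .$$
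Thus $\kappa_2\to0$, while (2) gives $\kappa(n+\delta)\ge(1-\delta)/(n+\delta)$. □

## E PROOF OF THEOREM 2

We first pass to a Bayesian problem by block rotations, as SM does. For fixed $\alpha$, the risk in Definition 1 is a constant plus a quadratic form in $\theta^*$. This form is invariant under orthogonal maps of each eigenspace, so it is a linear combination of the $\|\Pi_i\theta^*\|_2^2$. The risk therefore equals its average under the prior $\mathcal N(0,\Theta)$, where
$$\Theta=\sum_i\frac{\eta_i^2}{d_i}\Pi_i.$$

The posterior mean minimizes this average among all estimators. It is the estimator of Definition 1 with $\alpha_i=\sigma^2d_i/\eta_i^2$. Its risk is the expected trace of $\Sigma$ times the posterior covariance:
$$R_n^{\rm opt}=\sigma^2\,\mathbb E\operatorname{tr}\big[\Sigma(X^\top X+\sigma^2\Theta^{-1})^{-1}\big]=\sigma^2u,\qquad A=\sigma^2(\Sigma\Theta)^{-1}.$$
For $s>0$, the substitution $\tau=s\sigma^2/(\sigma^2+R)$ turns (3) into $h(\tau)=s$. Hence (3) has the unique positive solution $\bar R(s)=\sigma^2\bar u(s)$, and this also holds at $s=0$. Equation (6) now follows from Lemma 7.

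For sharpness, take $m=1$ and $\lambda_1=\eta_1=1$, so that $A=aI$ with $a=d\sigma^2$. Let $\sigma\downarrow0$.

If $d>n$, then
$$R_n^{\rm opt}=\frac1d\,\mathbb E\operatorname{tr}\big[a(aI+Z^\top Z)^{-1}\big]\longrightarrow1-\frac nd,\qquad \bar R(s)=\frac a{a+\tau(s)}\ge1-\frac sd.$$
So $R_n^{\rm opt}<\bar R(n-\delta)$ for small $\sigma$.

If $d=n-1$, then $u\to\infty$ by (1), while $\bar u(n-\delta)\le d/(1-\delta)$. So $R_n^{\rm opt}>\bar R(n-\delta)$ for small $\sigma$. □

## F PROOF OF THEOREM 3

### F.1 Proof of Item 1

With $A=n\lambda\Sigma^{-1}$, we have $L=\mathbb E\log\det(A+Z^\top Z)-\log\det A$ and, for $s>0$,
$$\bar L(s)=\min_{\tau>0}\Big[\sum_j\log\Big(1+\frac\tau{a_j}\Big)+\tau-s-s\log\frac\tau s\Big].$$
Replace $A$ by $A+tI$, and mark the resulting quantities with a subscript $t$. Direct differentiation and the envelope theorem give
$$\frac{d}{dt}\big(L_t-\bar L_t(s)\big)=u_t-\bar u_t(s).$$
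As $t\to\infty$, we have $L_t\to0$. Taking $\tau=s$ shows that $0\le\bar L_t(s)\le\sum_j\log(1+s/(a_j+t))\to0$. Therefore
$$L-\bar L(s)=\int_0^\infty\big(\bar u_t(s)-u_t\big)\,dt.$$
Apply Lemma 7 with $s=n$ and $s=n-1$. When $n=1$, the lower bound is simply $L\ge0$.

### F.2 Proof of Item 2

**Lemma 8.** *For independent real vectors $x_i\sim\mathcal N(0,S_i)$, put*
$$\Phi(S_1,\dots,S_N)=\mathbb E\log\det\Big(I+\sum_ix_ix_i^\top\Big).$$
*Then $\Phi(S_1,\dots,S_N)\le\Phi(\bar S,\dots,\bar S)$, where $\bar S=\frac1N\sum_iS_i$.*

*Proof.* First let $N=2$, and write $\Xi=(x_1,x_2)$. Let $Y=U\Xi+W$ be a $2\times2$ matrix, where $U$ and $W$ are standard Gaussian and $U,W,\Xi$ are independent. We compute $\mathbb E\log(\det Y)^2$ in two ways. Below, "const" denotes finite absolute constants.

Given $\Xi$, the rows of $Y$ are independent $\mathcal N(0,I_2+\Xi^\top\Xi)$ vectors. Hence
$$\mathbb E\log(\det Y)^2=\Phi(S_1,S_2)+\text{const}.$$

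Given $U$, the columns of $Y$ are independent $\mathcal N(0,H_i)$ vectors, where $H_i=I_2+US_iU^\top$. Let $J$ be the rotation by $\pi/2$. Then $\det Y$ has the law of $g_1^\top H_1^{1/2}JH_2^{1/2}g_2$, for independent standard Gaussian $g_1,g_2$. Let $p,q$ be the singular values of $H_1^{1/2}JH_2^{1/2}$. Integrating over $g_2$, and then applying Lemma 1 to the angle of $g_1$, gives
$$\mathbb E\big[\log(\det Y)^2\mid U\big]=\log(p+q)^2+\text{const}.$$
Since $JH_2J^\top$ is the adjugate of $H_2$,
$$(p+q)^2=\operatorname{tr}(H_1JH_2J^\top)+2\sqrt{\det H_1\det H_2}=\det(H_1+H_2)-\big(\sqrt{\det H_1}-\sqrt{\det H_2}\big)^2 .$$
Replacing $S_1$ and $S_2$ by their average preserves $H_1+H_2$ and removes the subtracted square. This proves the case $N=2$.

For general $N$, condition on $x_3,\dots,x_N$, and multiply $x_1$ and $x_2$ by $(I+\sum_{i\ge3}x_ix_i^\top)^{-1/2}$. The case $N=2$ shows that averaging two of the covariances does not decrease $\Phi$.

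Now repeatedly average a pair at maximal Frobenius distance. Each step lowers $\sum_i\|S_i-\bar S\|_F^2$ by half the square of that distance. So all the $S_i$ converge to $\bar S$. The function $\Phi$ is continuous by dominated convergence, which completes the proof. □

Apply Lemma 8 to $kn$ vectors with covariance $\frac1{kn\lambda}\Sigma^{\oplus k}\oplus0$ and $ln$ vectors with covariance $0\oplus\frac1{ln\lambda}\Sigma^{\oplus l}$. The matrix is block diagonal, so $\Phi=L^{(k)}+L^{(l)}$. The average covariance is $\frac1{(k+l)n\lambda}\Sigma^{\oplus(k+l)}$, for which $\Phi=L^{(k+l)}$. □

## G PROOF OF THEOREM 4

### G.1 Proof of Item 1

In the $k$-fold problem, $Z$ is $k\times k$ and $A=aI$ with $a=k\sigma^2$. Thus $R_1^{{\rm opt},(k)}=a\,\mathbb EC_{11}$.

Let $Y$ consist of the last $k-1$ columns of $Z$. Split the first column along the kernel and the range of $YY^\top$. By (8), $C_{11}$ has the law of
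$$\frac1{g^2+a(1+q_a)},\qquad q_a=\zeta^\top(aI+Y^\top Y)^{-1}\zeta,$$
where $g\sim\mathcal N(0,1)$, $\zeta\sim\mathcal N(0,I_{k-1})$ and $Y$ are independent. For $k=1$, read $q_a=0$.

As $b\downarrow0$,
$$\sqrt b\;\mathbb E\frac1{g^2+b}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{e^{-bx^2/2}}{1+x^2}\,dx\ \uparrow\ \sqrt{\frac\pi2}.$$
By bounded convergence, $\sqrt a\,\mathbb EC_{11}\to\sqrt{\pi/2}\;\mathbb E(1+q_0)^{-1/2}$.

By Hotelling's identity, $q_0$ is a ratio $\chi^2_{k-1}/\chi^2_2$ of independent variables. Beta–gamma independence then gives $\mathbb E(1+q_0)^{-1/2}=\mathbb E\chi_2/\mathbb E\chi_{k+1}$. The first limit follows from $\mathbb E\chi_2=\sqrt{\pi/2}$ and $\mathbb E\chi_k\,\mathbb E\chi_{k+1}=k$.

The mean of $k+1$ squared Gaussians is the average of its leave-one-out means. Strict concavity of the square root therefore shows that $\mathbb E\chi_k/\sqrt k$ is strictly increasing.

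Finally, (3) reads $\bar R(1)^2+\sigma^2\bar R(1)=\sigma^2$, so $\bar R(1)/\sigma\to1$. This is less than $\sqrt{\pi/2}$, the value of the first limit at $k=1$. By Corollary 1, the risk converges to $\bar R(1)$ as $k\to\infty$, which proves the last assertion.

### G.2 Proof of Item 2

In the $k$-fold problem, write $\Sigma$ for the replicated covariance, $S=X^\top X/k$ and $t=1/\lambda$. Then
$$R_\lambda^{(k)}=\mathbb E\big\|(I+tS)^{-1}\theta^*\big\|_\Sigma^2+\frac{t^2}k\,\mathbb E\operatorname{tr}\big[\Sigma S(I+tS)^{-2}\big].$$
For symmetric $M$, Wick's formula gives
$$\mathbb E[SMS]=\Big(1+\frac1k\Big)\Sigma M\Sigma+\frac1k\operatorname{tr}(M\Sigma)\,\Sigma .$$
Here $\frac1k\operatorname{tr}\Sigma^p=3,5,9$ for $p=1,2,3$, and each moment of $\|S\|_2$ is bounded uniformly in $k$. Expanding for $t\le1$ gives, uniformly in $k$,
$$R_\lambda^{(k)}=\varepsilon\Big[1-2t+\Big(14+\frac3k\Big)t^2+O(t^3)\Big]+\Big[5t^2-\Big(48+\frac{18}k\Big)t^3+O(t^4)\Big].$$

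The second bracket is the variance, which is nondecreasing in $t$ on $(0,\infty)$. So any $t$ with risk at most $\varepsilon$ satisfies $t=O(\sqrt\varepsilon)$, and the expansion then forces $t=O(\varepsilon)$.

Put $t=\varepsilon x$. The coefficient of $\varepsilon^2$ is $5x^2-2x$, which has a nondegenerate minimum at $x=1/5$. Hence, uniformly in $k$,
$$\inf_{\lambda>0}R_\lambda^{(k)}=\varepsilon-\frac{\varepsilon^2}5+\frac{22-3/k}{125}\,\varepsilon^3+O(\varepsilon^4).$$
The cubic coefficient is $19/125$ at $k=1$ and tends to $22/125$ as $k\to\infty$. □
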